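# Adaptive Momentum Consensus Based Optimization Collapses onto Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

We determine what the adaptive step of Adam-CBO computes. In this *gradient-free* policy search, each agent is tied to the consensus policy by a spring whose stiffness is the inverse weighted variance of the swarm. The existing convergence analysis treats only constant stiffness. We study the continuous-time, unregularized adaptive dynamics with any *fixed* number $N\ge4$ of agents, in any dimension. With friction $\gamma$ and noise $\sigma$, consensus has positive probability if and only if $\sigma^2<2\gamma N/(N-1)$, and it then occurs at an explicit exponential rate. Its probability is close to one for a small initial swarm, wherever that swarm is placed. The collapsing swarm follows the kinetic Langevin diffusion driven by the *exact* gradient of the cost. Given consensus, each agent therefore converges in law to a Gibbs measure, which need not be Gaussian. Under logarithmically decreasing noise, the agents converge to the globally optimal policies. Neither the number of agents nor the weight parameter is sent to infinity.

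## 1 Introduction

Consensus-based optimization (CBO) [1, 2] moves a population of agents toward a weighted mean that favors low cost. It uses only values of the cost, which suits stochastic control problems whose policy gradients are hard to estimate. Lyu and Chen [3] proposed two second-order versions for such problems. In M-CBO, the attraction to the consensus has constant stiffness. In Adam-CBO, the stiffness is the inverse of the weighted variance. Their experiments favor Adam-CBO, while their theorems concern M-CBO. The name comes from a different scheme of Chen, Jin and Lyu [4], for which a linear stability analysis was given with the consensus point held at the minimizer.

Global convergence results for CBO mostly rest on the Laplace principle and a mean-field limit [5]. Recent work reaches infinite time horizons for additive noise [6, 7] and proves uniform-in-time propagation of chaos for a kinetic model [8]. The error bounds for an individual agent in [5, 6, 7] require both many agents and a large weight parameter $\beta$. The finite-particle result [9] requires large $\beta$ and well-prepared initial data. Consensus-based sampling [10] and its localized version [11] are exact in the mean-field limit for Gaussian targets. For other targets, the bias can be removed by a Metropolis step [12].

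A second line of work recovers gradients from fast oscillations. Pavliotis, Stuart and Vaes [13] surround a slow particle with fast explorers and obtain Langevin dynamics on bounded time intervals as two scale parameters vanish. Extremum seeking uses prescribed oscillations, and has been applied to unbiased optimization through decaying amplitudes [14] and to sampling [15]. These methods are the closest to ours in mechanism. In each of them, the user imposes the separation of scales.

In this work, we ask what becomes of Adam-CBO when its swarm contracts and its stiffness diverges. We show that it creates a separation of scales by itself. Below a sharp noise level, the swarm can shrink exponentially while oscillating ever faster, and these oscillations measure the gradient exactly. The resulting Langevin approximation holds on the whole time axis, with an error that decays in time. Exact Gibbs sampling and exact global convergence follow at fixed $N$ and $\beta$, without an accept-reject step.

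The proof uses two known ideas. The virial identity for a logarithmic potential produces a critical temperature, as in two-dimensional self-gravitating systems [16]. Noise carries a multifrequency system through its resonances, as in stochastic averaging [17, 18]. The main new estimate is an averaging bound that is polynomial in the size of the swarm and uniform in the ratios between its frequencies. For the annealing of the limiting diffusion we rely on Journel and Monmarché [19].

## 2 Problem Formulation

A policy $\boldsymbol\alpha(t,\mathbf x;\theta)$ with parameter $\theta\in\mathbb R^D$ steers a state process $\mathbf x_t$. With running cost $f$ and terminal cost $g$, its expected cost is
$$\mathcal J(\theta)=\mathbb E\Big[\int_0^T f\big(t,\mathbf x_t,\boldsymbol\alpha(t,\mathbf x_t;\theta)\big)\,dt+g(\mathbf x_T)\Big].$$
We seek the global minimizers of $\mathcal J$. As in the analysis of [3], the values of $\mathcal J$ are taken to be exact. From now on, $t$ denotes the time of the optimizer.

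## 3 Adaptive Policy Update

### 3.1 The Adam-CBO Dynamics

Agent $i$ has a policy parameter $\Theta^i\in\mathbb R^D$ and a momentum $\Omega^i\in\mathbb R^D$. The weights, the consensus policy and the variance of coordinate $j$ are
$$w^i=\frac{e^{-\beta\mathcal J(\Theta^i)}}{\sum_l e^{-\beta\mathcal J(\Theta^l)}},\qquad \mathcal M=\sum_iw^i\Theta^i,\qquad V_j=\sum_iw^i(\Theta^i_j-\mathcal M_j)^2 .$$
With independent Brownian motions $W^i_j$, we study
$$d\Theta^i_j=\Omega^i_j\,dt,\qquad d\Omega^i_j=-\frac{\Theta^i_j-\mathcal M_j}{V_j}\,dt-\gamma\Omega^i_j\,dt+\sigma(t)\,dW^i_j. \tag{1}$$

This is the formal small-step limit of Algorithm 2 in [3] with one batch, in which the moving averages lose their memory. We read the velocity in the printed position update as $\Omega^i$, and give the friction its damping sign. That algorithm divides by $V_j+\epsilon$ with $\epsilon=10^{-8}$, whereas we take $\epsilon=0$.

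The drift in (1) is locally Lipschitz on $\mathcal X=\{V_j>0\text{ for all }j\}$ for the costs considered below. Hence there is a unique strong solution up to a lifetime $\zeta$. By Gronwall's inequality, the regularized solutions converge to it on compact subintervals of $[0,\zeta)$ as $\epsilon\to0$.

### 3.2 The Limiting Dynamics

We first describe the mechanism heuristically. The weighted mean momentum $v=\sum_iw^i\Omega^i$ feels no spring force, because $\sum_iw^i(\Theta^i-\mathcal M)=0$. It feels the cost through the motion of the weights. In a small swarm, this motion contributes the force $-\beta\mathsf K\nabla\mathcal J$, where $\mathsf K$ is the weighted covariance matrix of the momenta.

In each coordinate, the spring force comes from a logarithmic potential. The virial theorem then makes the time average of $\mathsf K_{jj}$ equal to one, however small the swarm is. Different coordinates oscillate at different frequencies, so the off-diagonal entries average to zero. Thus $\mathsf K$ averages to the identity, although its rank is at most $N-1$. This suggests the limit
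$$dX=P\,dt,\qquad dP=-\beta\nabla\mathcal J(X)\,dt-\gamma P\,dt+\frac{\sigma(t)}{\sqrt N}\,dB. \tag{2}$$
Friction removes internal energy from each coordinate at rate $\gamma$, and noise supplies it at rate $(N-1)\sigma^2/(2N)$. We therefore set
$$\sigma_c^2=\frac{2\gamma N}{N-1},\qquad \lambda(t)=\gamma\Big(1-\frac{\sigma(t)^2}{\sigma_c^2}\Big).$$

## 4 Convergence Analysis

We now make Section 3.2 rigorous. No convexity or uniqueness of the minimizer is needed.

**Assumption 1.**

1. $N\ge4$, $D\ge1$ and $\beta,\gamma>0$.
2. $\mathcal J\in C^2(\mathbb R^D)$ has bounded gradient and bounded Hessian.
3. The function $\sigma$ is continuous, $0<\sigma(t)\le\bar\sigma$, and $\sigma(t)\le K_\sigma(1+s)\,\sigma(t+s)$ for all $s,t\ge0$.

Constants $C,c>0$ depend only on $N,D,\beta,\gamma,\bar\sigma,K_\sigma$ and the bounds in item 2. Let $\rho_t=\max_{i,l}|\Theta^i_t-\Theta^l_t|$ be the diameter of the swarm. The *consensus event* is
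$$\mathcal C=\big\{\zeta=\infty\ \text{ and }\ \rho_t/\sigma(t)^k\to0\text{ for every }k\ge0\big\}.$$
For constant noise, it just says that the solution is global and $\rho_t\to0$. We begin with the threshold for consensus.

**Theorem 1.** *Let Assumption 1 hold with constant $\sigma$, and fix any initial state in $\mathcal X$. Then $\mathbb P(\mathcal C)>0$ if and only if $\sigma<\sigma_c$. In that case, almost surely on $\mathcal C$,*
$$\lim_{t\to\infty}\frac1t\log\max_{t\le s\le t+1}\rho_s=-\Big(\gamma-\frac{N-1}{2N}\sigma^2\Big).$$

*Proof.* The proof is in Appendix C. ∎

Neither the threshold nor the rate depends on $\mathcal J$, $\beta$ or $D$. Next we describe the motion of the collapsing swarm. Let $\mathbb L$ be the law on $C([0,\infty);\mathbb R^{2D})$ of the solution of (2) started from $\big(\frac1N\sum_i\Theta^i_0,\ \sum_iw^i_0\Omega^i_0\big)$.

**Theorem 2.** *Let Assumption 1 hold with $\bar\sigma<\sigma_c$, and fix an initial state in $\mathcal X$.*

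*(a) We have $\mathbb P(\mathcal C)>0$. There is a process $(X,P)$ whose law given $\mathcal C$ is absolutely continuous with respect to $\mathbb L$, and such that $\max_i|\Theta^i_t-X_t|\to0$ exponentially fast, almost surely on $\mathcal C$.*

*(b) Suppose the swarm starts at rest with diameter $\varepsilon$. Then it can be coupled with a process $(X,P)$ of law exactly $\mathbb L$ so that, with probability at least $1-C\sigma(0)^{-2}\varepsilon^c$, the event $\mathcal C$ occurs and*
$$\max_i|\Theta^i_t-X_t|\le C\varepsilon^ce^{-ct}\qquad\text{for all }t\ge0 .$$

*Proof.* The proof is in Appendix D. ∎

Since the absolute continuity holds on the infinite time interval, long-time properties pass from (2) to (1). To state them, let $\mathsf e(\theta,\theta')$ be the infimum, over continuous paths from $\theta$ to $\theta'$, of the largest value of $\mathcal J-\mathcal J(\theta)$ on the path. The critical height is
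$$a^*=\sup_{\theta,\theta'}\big[\mathsf e(\theta,\theta')-\mathcal J(\theta')+\min\mathcal J\big].$$
Call $\hat\theta$ an *$a$-trap* if $\mathcal J(\hat\theta)>\min\mathcal J$ and there is $a'>a$ such that every $\theta$ with $\mathsf e(\hat\theta,\theta)<a'$ satisfies $\mathcal J(\theta)\ge\mathcal J(\hat\theta)$ and $\mathsf e(\theta,\hat\theta)<a$. For example, the higher minimum of a double well is an $a$-trap for every $0<a<a^*$.

**Theorem 3.** *In the setting of Theorem 2, let $\mathcal E\subset\mathcal C$ be any event of positive probability, such as $\mathcal C$ itself. Fix an agent $i$.*

*(a) Let $\sigma$ be constant, put $b=2\gamma N\beta/\sigma^2$, and suppose $e^{-b\mathcal J}$ is integrable. Given $\mathcal E$, the law of $\Theta^i_t$ converges weakly to the probability measure proportional to $e^{-b\mathcal J(\theta)}d\theta$.*

*(b) Suppose that $\mathcal J$ is smooth and tends to infinity at infinity, that $e^{-b\mathcal J}$ is integrable for some $b>0$, and that $a^*<\infty$. Let*
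$$\sigma(t)^2=\frac{2\gamma N\beta\,a}{\log(t_0+t)},$$
*with $t_0>1$ so large that $\sigma(0)<\sigma_c$. If $a>a^*$, then $\mathcal J(\Theta^i_t)\to\min\mathcal J$ in probability given $\mathcal E$.*

*(c) For the cost and schedule in (b), suppose instead that there is an $a$-trap $\hat\theta$. Start the swarm at rest, with any given mean and sufficiently small diameter. Then, with positive probability, $\mathcal C$ occurs and $\liminf_t\mathcal J(\Theta^i_t)\ge\mathcal J(\hat\theta)$.*

*Proof.* The proof is in Appendix D. ∎

Restarts remove the conditioning. Start a sufficiently small swarm at rest, and begin a new independent run whenever the stopping time $\tau$ of Lemma 9 occurs. This time is computed from positions, momenta and weights alone. After a geometric number of runs, one run continues forever. It starts at an independent finite time and has the law of (1) conditioned on $\{\tau=\infty\}\subset\mathcal C$. Hence (a) and (b) hold unconditionally for the restarted method.

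## 5 Conclusion

The inverse variance in Adam-CBO keeps the internal kinetic energy at order one while the swarm collapses. This is why the swarm continues to feel the full gradient. In any dimension, four agents suffice for asymptotically exact Gibbs sampling and for annealing at the classical critical height.

These results concern the continuous-time model with $\epsilon=0$, and they give no bound on the number of cost evaluations. The internal frequencies grow as the swarm shrinks, so the time step must shrink too. For fixed $\epsilon>0$, we expect the collapse to stop when the variance reaches order $\epsilon$, and our theorems do not describe later times. We have not proved that $\mathbb P(\mathcal C)=1$ without restarts. Random batches, noisy cost evaluations and unbounded gradients also remain to be treated.

## Appendix A. Internal Coordinates and Well-posedness

Put $n=N-1$ and $\varsigma=\sigma/\sqrt N$. Regard $\Theta_j,\Omega_j,W_j,w$ as vectors in $\mathbb R^N$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, which we identify with $\mathbb R^n$. The matrix $Q=N(\operatorname{Diag}w-ww^\top)$ acts on this space and is positive definite there. Define
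$$Y_j=N^{-1/2}\Pi\Theta_j,\quad Z_j=N^{-1/2}\Pi\Omega_j,\quad y_j=Q^{1/2}Y_j,\quad z_j=Q^{1/2}Z_j,$$
$$x=\tfrac1N\textstyle\sum_i\Theta^i,\qquad v=\sum_iw^i\Omega^i,\qquad g=\nabla\mathcal J(x),\qquad |\mathbf z|^2=\sum_j|z_j|^2 .$$
Then $V_j=|y_j|^2\le\rho^2$. The processes $B_j=\Pi W_j$ and $\bar B=N^{-1/2}\sum_iW^i$ are standard Brownian motions in $\mathbb R^n$ and $\mathbb R^D$.

The weights are $C^1$ in time. With $A=(\frac d{dt}Q^{1/2})Q^{-1/2}$, equation (1) gives
$$dy_j=(z_j+Ay_j)\,dt,\qquad dz_j=\Big(-\frac{y_j}{|y_j|^2}+Az_j-\gamma z_j\Big)dt+\varsigma Q^{1/2}dB_j. \tag{3}$$
Let $u_j=y_j/|y_j|$ and $E_j=\frac12|z_j|^2+\log|y_j|$. By Itô's formula,
$$dE_j=\Big(-\gamma|z_j|^2+\tfrac12\varsigma^2\operatorname{tr}Q+z_j\cdot Az_j+u_j\cdot Au_j\Big)dt+dM_j,\qquad dM_j=\varsigma\,z_j\cdot Q^{1/2}dB_j. \tag{4}$$

**Lemma 1.** *Where $\rho\le1$, we have $w^i=1/N+O(\rho)$, $Q^{\pm1}=I+O(\rho)$, $\rho\le C\max_j|y_j|$ and $\dot x=v+O(\rho|\mathbf z|)$. Moreover, for a fixed linear map $\mathcal A$,*
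$$A=\sum_kg_k\,\mathcal A(z_k)+O\big(\rho(|\mathbf z|+|v|)\big),$$
$$dv_j=\Big(-\beta\sum_kg_k\,z_k\cdot z_j-\gamma v_j+O\big(\rho|\mathbf z|(|\mathbf z|+|v|)\big)\Big)dt+\sigma\,w\cdot dW_j .$$

*Proof.* Since $\mathcal J$ is Lipschitz, the weights are bounded below and equal $1/N+O(\rho)$. This gives the first four claims. Next,
$$\dot w^i=-\beta w^i\sum_lw^l\big(\nabla\mathcal J(\Theta^i)\cdot\Omega^i-\nabla\mathcal J(\Theta^l)\cdot\Omega^l\big).$$
The Hessian is bounded, so $\dot w=-\beta N^{-1/2}\sum_kg_kz_k+O(\rho(|\mathbf z|+|v|))$. The matrix $A$ is linear in $\dot w$ with coefficients smooth in $w$, which gives its expansion. The spring forces cancel in $dv_j$, leaving the drift $\dot w\cdot\Omega_j-\gamma v_j=\sqrt N\,\dot w\cdot Z_j-\gamma v_j$. ∎

Define the *size* of the swarm by $R=\max(\rho,e^{E_1},\dots,e^{E_D})$. A swarm at rest has $R=\rho$. If $R\le1$, then $R\le C\max_je^{E_j}$.

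The *shape* of coordinate $j$ is $\xi_j=(u_j,z_j)\in\Sigma=S^{n-1}\times\mathbb R^n$. For $(u,z)\in\Sigma$, put $p=u\cdot z$, $q=|z-pu|$, and
$$H=e^{|z|^2/2}H_0,\qquad H_0=(z-pu)\cdot\nabla_u-u\cdot\nabla_z .$$
Direct computation gives
$$H_0p=q^2-1,\qquad H_0q^2=-2pq^2,\qquad H_0|z|^2=-2p,\qquad H_0(u\wedge z)=-p\,u\wedge z. \tag{5}$$
A subscript $j$ means that a function or operator is taken in the variable $\xi_j$.

A *window of scale $r$* is a random interval $I=[t_1,t_1+1]\cap[0,\tau)$ on which $R\le r$ and $|v|\le r^{-1/2}$. Here $t_1$ is deterministic, $\tau\le\zeta$ is a stopping time, and $r\le r_0$ for a small constant $r_0$. We write
$$\langle f\rangle=\mathbb E\int_If\,dt,\qquad [\![f]\!]=\mathbb E\sup_{t\in I}\Big|\int_{t_1}^tf\,ds\Big|,\qquad \Lambda=1+\max_{[t_1,t_1+1]}\sigma^{-2},$$
where the supremum over an empty window is zero.

For a function $F$ of $(E_j,\xi_j)_{j\le D}$, let $\|F\|$ be its $C^2$ norm on $\{\max_jE_j\le\log r\}$. On a window, $|A|\le C(1+|\mathbf z|)$. Since $1/|y_j|=e^{-E_j+|z_j|^2/2}$, equations (3) and (4) give
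$$dF=\Big(\mathcal HF+O\big(\|F\|(1+|\mathbf z|)^3\big)\Big)dt+\varsigma\sum_j\mathcal D_jF\cdot Q^{1/2}dB_j, \tag{6}$$
where
$$\mathcal H=\sum_je^{-E_j}H_j,\qquad \mathcal D_j=\nabla_{z_j}+z_j\partial_{E_j}.$$
No lower bound on any $E_j$ is assumed, here or below.

**Lemma 2.** *On a window of scale $r$, the following hold.*

1. *$\langle e^{|z_j|^2/4}\rangle\le C$.*
2. *$[\![\mathcal HF]\!]\le C\|F\|$ and $[\![g_k\mathcal HF]\!]\le Cr^{-1/2}\|F\|$.*
3. *$[\![\,|z_j|^2-1]\!]+[\![g_j(|z_j|^2-1)]\!]\le Cr^{1/2}$.*
4. *If $F$ is real and $\mathcal HF=0$, then $\langle|\mathcal D_jF|^2\mathbf 1_{|F-a|\le\eta}\rangle\le C\Lambda\|F\|\eta$ for all $a\in\mathbb R$ and $\eta>0$.*

*Proof.* The function $F=e^{E}pe^{-|z|^2/4}$ has $\|F\|\le Cr$. By (5),
$$\mathcal HF=e^{|z|^2/4}\big(q^2+\tfrac12p^2-1\big)\ge e^{|z|^2/4}-C .$$
Sum over the coordinates, stop on leaving a compact subset of $\mathcal X$, and take expectations in (6). This gives $\sum_j\langle e^{|z_j|^2/4}\rangle\le C+Cr\langle(1+|\mathbf z|)^3\rangle$. Absorbing the last term and removing the stopping proves item 1. In particular, every power of $|\mathbf z|$ has bounded $\langle\cdot\rangle$.

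Item 2 follows from (6), the product rule and Doob's inequality, since $|g|\le C$ and $|\dot g|\le C(r^{-1/2}+|\mathbf z|)$.

For item 3, use $F=y_j\cdot z_j=e^{E_j}p_je^{-|z_j|^2/2}$. It satisfies $\mathcal HF=|z_j|^2-1$ and $\|F\|\le Cr$.

For item 4, choose a convex $\psi\in C^2$ with $|\psi'|\le2\eta$ and with $\psi''\ge1$ on $[a-\eta,a+\eta]$. In Itô's formula for $\psi(F)$, the boundary and first-order terms have expectation $O(\eta\|F\|)$. The second-order term is at least $c\Lambda^{-1}|\mathcal D_jF|^2\mathbf 1_{|F-a|\le\eta}$. ∎

The next lemma shows that the singularity of (1) is harmless while the swarm stays bounded.

**Lemma 3.** *Almost surely on $\{\zeta<\infty\}$, the quantity $R+|v|$ is unbounded on $[0,\zeta)$.*

*Proof.* The spring force on $Z_j$ is parallel to $Y_j$. Hence $L_j=Y_j\wedge Z_j$ satisfies $d(e^{\gamma t}L_j)=e^{\gamma t}\varsigma\,Y_j\wedge dB_j$. It follows that $e^{2\gamma t}|L_j|^2$ is a squared Bessel process of dimension $n-1\ge2$, run with the clock $\int_0^te^{2\gamma s}\varsigma^2|Y_j|^2ds$. Such a process is positive at all positive times.

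Suppose $\zeta<\infty$ and $R+|v|$ is bounded. The clock then has a finite positive limit, so $|Y_j||Z_j|\ge|L_j|$ is bounded below near $\zeta$. The bound on $R$ also gives $|Y_j|\le Ke^{-|Z_j|^2/K}$ for some finite random $K$. Thus $|Z_j|$ is bounded and $|Y_j|$ is bounded below. The state stays in a compact subset of $\mathcal X$, which contradicts $\zeta<\infty$. ∎

**Lemma 4.** *Almost surely on $\mathcal C$, we have $\liminf_{t\to\infty}(|\mathbf z_t|+|v_t|)<\infty$.*

*Proof.* We work on $\mathcal C$, and use that a continuous local martingale with quadratic variation $O(t)$ is $o(t)$. The function $G=\sum_j(Y_j\cdot Z_j+\frac\gamma2|Y_j|^2)$ satisfies
$$dG=\sum_j\big(|Z_j|^2-|Y_j|^2/V_j\big)dt+\varsigma\sum_jY_j\cdot dB_j .$$
Since $|Y_j|^2/V_j\to1$, we get $\int_0^s\sum_j|Z_j|^2=G_s+Ds+o(s)$. Average this over $s\in[t,t+1]$. We have $\int_t^{t+1}G\to0$, because $Y_j\cdot Z_j$ is the derivative of $\frac12|Y_j|^2$. Hence $\int_0^t|\mathbf z|^2\le Dt+o(t)$.

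Fix $K\ge1$. By Lemma 1, the drift of the nonnegative process $\frac12\log(K^2+|v|^2)$ is eventually at most
$$-\tfrac\gamma2\mathbf 1_{|v|\ge K}+C(1+|\mathbf z|^2)/K+C\rho|\mathbf z| .$$
Its martingale part is $o(t)$, so the times with $|v|\ge K$ have upper density at most $C/K$. The times with $|\mathbf z|\ge K$ have upper density at most $D/K^2$. For large $K$, these densities sum to less than one. ∎

## Appendix B. Averaging of the Fast Oscillations

We first describe the orbits of $H$. Put
$$h=\tfrac12(|z|^2-1)-\log q\in[0,\infty].$$
By (5), $Hh=0$, and each orbit with $q>0$ stays in the plane spanned by $u$ and $u^\perp=(z-pu)/q$. Circular orbits have $h=0$ and radial orbits have $h=\infty$.

For $0<h<\infty$, the pair $(p,q)$ is periodic, as the next proof shows. Let $T(h)$ be its period, and let $\Psi(h)$ be the angle through which $u$ turns in one period. Define
$$\nu_{ml}=\frac{2\pi m+l\Psi}{T},\qquad \mathcal Z=\big\{h>0:\ l\Psi(h)\in2\pi\mathbb Z\text{ for some }l\in\{1,2,3\}\big\},$$
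$$\kappa(h)=\min\big(e^{-h},\ \operatorname{dist}(h,\mathcal Z\cup\{0\})\big).$$
Call a smooth function on $\{\kappa>0\}$ *tame* if its derivatives of each order $k\ge0$ are bounded by $C_k\kappa^{-C_k}$.

**Lemma 5.** *The set $\mathcal Z$ is finite. The functions $1/\nu_{ml}$ and $\nu_{ml}'/\nu_{ml}$ are tame, uniformly over integers $(m,l)\ne(0,0)$ with $|l|\le3$. Every homogeneous polynomial $f(u,z)$ of degree $d\le3$ has an expansion*
$$f=\sum_{m\in\mathbb Z}\ \sum_{l\in\{-d,-d+2,\dots,d\}}f_{ml},\qquad Hf_{ml}=\mathrm i\,\nu_{ml}f_{ml},$$
*in which the functions $(1+m^2)f_{ml}$ are uniformly tame.*

*Proof.* **Step 1 (Parametrization).** The map $s(q)=\operatorname{sgn}(q-1)\sqrt{q^2-1-2\log q}$ is an analytic diffeomorphism from $(0,\infty)$ to $\mathbb R$. Its inverse $\mathsf q$ satisfies $\mathsf q'=s\mathsf q/(\mathsf q^2-1)$. From this,
$$\mathsf q'(0)=1/\sqrt2,\qquad \mathsf q'(+\infty)=1,\qquad \mathsf q'(-\infty)=0 .$$
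All derivatives of $\mathsf q$ grow at most polynomially, and $1/\mathsf q+1/\mathsf q'\le Ce^{s^2}$.

Let $\varphi$ be the angle of $u$ in the orbital plane. Then $H\varphi=e^{|z|^2/2}q=e^{h+1/2}q^2$, and (5) gives $dq/d\varphi=-p$ and $dp/d\varphi=q-1/q$. Since $2h=s^2+p^2$, we may write $(s,p)=\sqrt{2h}(\cos\alpha,\sin\alpha)$. Along the flow of $H$,
$$d\varphi=\mathsf q'(s)\,d\alpha,\qquad dt=e^{-h-1/2}\,\mathsf q'(s)\,\mathsf q(s)^{-2}\,d\alpha. \tag{7}$$
The functions $\Psi$ and $T$ are the integrals of these forms over $[0,2\pi]$. Hence $\Psi$ is analytic on $(0,\infty)$, and $\Psi$, $T$ and $1/T$ are tame.

**Step 2 (Frequencies).** Dominated convergence gives $\Psi(0+)=\sqrt2\,\pi$ and $\Psi(\infty)=\pi$. These limits are classical; see [20].

We also need a lower bound for large $h$. Let $q_-<1<q_+$ be the extreme values of $q$ on the orbit. Then
$$p^2=q_+^2-q^2+\log(q^2/q_+^2)\le(q_+^2-q^2)(1-q_+^{-2}).$$
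For large $h$, we have $q_-\le e^{-h}$ and $q_+^2\le3h$. Therefore
$$\Psi=2\int_{q_-}^{q_+}\frac{dq}{|p|}\ge\frac{2\arccos(q_-/q_+)}{\sqrt{1-q_+^{-2}}}\ge\pi+\frac ch .$$
So $\mathcal Z$ lies in a compact subset of $(0,\infty)$. As $\Psi$ is analytic and nonconstant, $\mathcal Z$ is finite, and the zeros of $2\pi m+l\Psi$ have finite order. Consequently $|2\pi m+l\Psi|\ge c(1+|m|)\kappa^C$ for the stated pairs $(m,l)$. The claims about $\nu_{ml}$ follow.

**Step 3 (Expansion).** Using (7), define
$$\vartheta=\frac{2\pi}T\int_0^\alpha dt,\qquad \phi=\int_0^\alpha d\varphi-\frac{\Psi\vartheta}{2\pi},\qquad \mathbf n=e^{-\mathrm i\phi}(u-\mathrm iu^\perp).$$
The function $\phi$ is periodic in $\alpha$, so $\mathbf n$ and $e^{\mathrm i\vartheta}$ are well defined. They satisfy $H\vartheta=2\pi/T$ and $H\mathbf n=\mathrm i(\Psi/T)\mathbf n$.

By Step 1, both $\mathbf n$ and $e^{\mathrm i\vartheta}$ are tame, and $\partial_\alpha\vartheta\ge c\kappa^C$. Thus $p,q,\phi$ are tame functions of $(h,\vartheta)$, periodic in $\vartheta$. Moreover,
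$$u=\operatorname{Re}(e^{\mathrm i\phi}\mathbf n),\qquad z=\operatorname{Re}\big((p+\mathrm iq)e^{\mathrm i\phi}\mathbf n\big).$$
Hence $f$ is a finite sum of monomials of degree $d$ in $(\mathbf n,\bar{\mathbf n})$, with tame coefficients depending on $(h,\vartheta)$. Expand these coefficients in Fourier series in $\vartheta$. Repeated integration by parts gives the required decay in $m$. ∎

Next we show that the process spends little time near the degenerate orbits.

**Lemma 6.** *On a window of scale $r$, for $r^{1/2}\le\delta\le1$,*
$$\langle\mathbf 1_{\kappa(h_j)\le\delta}\rangle+\langle\mathbf 1_{|p_j|\le\delta}\rangle\le C\Lambda\delta^{1/8}.$$

*Proof.* We drop the index $j$, and may assume that $\delta$ is small.

**Nearly radial orbits.** The bivector $\ell=e^{-|z|^2/2}u\wedge z$ satisfies $H\ell=0$, $\|\ell\|\le C$ and $|\ell|=e^{-h-1/2}$. Differentiating in a direction orthogonal to $u$ and $z$ shows that $|\nabla_z\ell|^2\ge e^{-|z|^2}$. Lemma 2(4), applied to each component, gives $\langle e^{-|z|^2}\mathbf 1_{e^{-h}\le\delta}\rangle\le C\Lambda\delta$. Split according to whether $e^{|z|^2}\le\delta^{-1/2}$, and use Lemma 2(1). This yields $\langle\mathbf 1_{e^{-h}\le\delta}\rangle\le C\Lambda\delta^{1/8}$.

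**Orbits near $\mathcal Z$.** Here $|\nabla_zh|^2=p^2+(q-1/q)^2$ is bounded below. Lemma 2(4) with $F=|\ell|^2$ gives $\langle\mathbf 1_{\operatorname{dist}(h,\mathcal Z)\le\delta}\rangle\le C\Lambda\delta$.

**Nearly circular orbits.** As $h\to0$,
$$\Delta_zh=n-(n-3)/q^2\to3,\qquad |\nabla_zh|^2\le(4+o(1))h .$$
Let $F$ be $\sqrt{h+\delta}$ times a fixed smooth cutoff in $h$, equal to one on $[0,h_1]$ and zero beyond $2h_1$. Then $\mathcal HF=0$. The function $F$ and its first derivatives are bounded uniformly in $\delta$, and so are its second derivatives on $\{h\ge h_1\}$.

If $h_1$ and $r_0$ are small, the second-order Itô term on $\{h\le h_1\}$ is
$$\frac{\varsigma^2}{4\sqrt{h+\delta}}\Big(\operatorname{tr}(Q\nabla_z^2h)-\frac{\nabla_zh\cdot Q\nabla_zh}{2(h+\delta)}\Big)\ge\frac{\varsigma^2}{8\sqrt{h+\delta}} .$$
All other terms in Itô's formula have bounded expectation. Hence $\langle\mathbf 1_{h\le\delta}\rangle\le C\Lambda\delta^{1/2}$.

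**Small radial velocity.** Take $F=e^{E-|z|^2/2}(q^2-1)\,\delta\arctan(p/\delta)$. Then $\|F\|\le Cr/\delta\le C\delta$, and (5) gives
$$\mathcal HF=\frac{(q^2-1)^2\delta^2}{\delta^2+p^2}+O\big(\delta(1+|z|)^3\big).$$
By Lemma 2, $\langle(q^2-1)^2\mathbf 1_{|p|\le\delta}\rangle\le C\delta$. The part of $\{|p|\le\delta\}$ with $|q^2-1|>\delta^{1/4}$ therefore contributes at most $C\delta^{1/2}$. On the remaining part $h\le C\delta^{1/2}$, so the previous case bounds its contribution by $C\Lambda\delta^{1/4}$. ∎

We can now prove the main estimate.

**Lemma 7.** *Let $f=a(\xi_k)$, or $f=a(\xi_k)b(\xi_j)$ with $j\ne k$. Here $a$ is a fixed homogeneous polynomial of degree $1$ or $3$, and $b$ is one of degree at most $2$. On a window of scale $r$,*
$$[\![g_kf]\!]\le C\Lambda r^c .$$

*Proof.* We treat the product. For $f=a(\xi_k)$, omit every factor with index $j$. Let $\delta,\eta\ge r^{1/2}$ be small.

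**Step 1 (Cutoff).** Choose a smooth $\chi(h)\in[0,1]$ that vanishes on $\{\kappa\le\delta\}$, equals one on $\{\kappa\ge2\delta\}$, and has $C^2$ norm $O(\delta^{-2})$. By Lemma 6 and the Cauchy–Schwarz inequality,
$$\langle|f|(1-\chi_j\chi_k)\rangle\le C\Lambda\delta^{1/16}.$$
By Lemma 5, $\chi_j\chi_kf=\sum_\iota f_\iota$, where $\sum_\iota\|f_\iota\|\le\delta^{-C}$ and
$$\mathcal Hf_\iota=\mathrm i\big(e^{-E_k}\nu(h_k)+e^{-E_j}\tilde\nu(h_j)\big)f_\iota .$$
Here $\nu=\nu_{ml}$ with $l$ odd, so $1/\nu$ is tame. The frequency $\tilde\nu$ either vanishes identically or has a tame inverse. All bounds below are uniform in $\iota$.

**Step 2 (Nonresonant part).** If $\tilde\nu\equiv0$, then $f_\iota=\mathcal H\big(e^{E_k}f_\iota/(\mathrm i\nu)\big)$. Lemma 2(2) gives $[\![g_kf_\iota]\!]\le r^{1/2}\delta^{-C}\|f_\iota\|$.

Otherwise, put
$$S=E_k-E_j+\log|\tilde\nu(h_j)|-\log|\nu(h_k)| .$$
The total frequency is $e^{-E_k}\nu(1\pm e^S)$, with a locally constant sign. The first two derivatives of $S$ are at most $\delta^{-C}$ where $\kappa(h_j),\kappa(h_k)\ge\delta/2$.

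Let $\psi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. Then
$$F=\frac{e^{E_k}f_\iota\,\psi(S/\eta)}{\mathrm i\nu\,(1\pm e^S)}\qquad\text{satisfies}\qquad\mathcal HF=\psi(S/\eta)f_\iota .$$
The function $S\mapsto\psi(S/\eta)/(1\pm e^S)$ has $C^2$ norm $O(\eta^{-3})$ on the whole real line. This makes the estimate uniform in $E_k-E_j$. By Lemma 2(2),
$$[\![g_k\psi(S/\eta)f_\iota]\!]\le r^{1/2}\delta^{-C}\eta^{-3}\|f_\iota\| .$$

**Step 3 (Resonant part).** It remains to bound the time spent in
$$\Gamma=\{\kappa(h_j)\ge\delta,\ \kappa(h_k)\ge\delta,\ |S|\le2\eta\}.$$
In coordinate $k$, we have $\mathcal D_kS=z-(\nu'/\nu)\nabla_zh$ and $\nabla_zh=z-u^\perp/q$. Hence $|\mathcal D_kS\wedge\nabla_zh|=|p|/q$, and so $|\mathcal D_kS|\ge\delta^C|p_k|$ on $\Gamma$.

Let $\tilde\chi$ be the cutoff of Step 1 with $\delta/2$ in place of $\delta$. Lemma 2(4), applied to $\tilde\chi_j\tilde\chi_k\arctan S$, gives $\langle p_k^2\mathbf 1_\Gamma\rangle\le\Lambda\delta^{-C}\eta$. Split at $|p_k|=\eta^{1/4}$ and use Lemma 6 to obtain $\langle\mathbf 1_\Gamma\rangle\le\Lambda\delta^{-C}\eta^{1/32}$.

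Summing over $\iota$, we conclude that
$$[\![g_kf]\!]\le C\Lambda\delta^{1/16}+\Lambda\delta^{-C}\big(r^{1/2}\eta^{-3}+\eta^{1/32}\big).$$
Take $\eta=r^{1/8}$, and let $\delta$ be $r$ raised to a sufficiently small positive exponent. ∎

Define the remainder $\mathcal R=(\mathcal R^E,\mathcal R^z,\mathcal R^x,\mathcal R^v)$ on $[0,\zeta)$ by $\mathcal R_0=0$ and
$$\begin{aligned}
dE_j&=-\lambda\,dt+dM_j+d\mathcal R^E_j, &\qquad |z_j|^2dt&=dt+d\mathcal R^z_j,\\
dx&=v\,dt+d\mathcal R^x, &\qquad dv&=-(\beta g+\gamma v)\,dt+\varsigma\,d\bar B+d\mathcal R^v .
\end{aligned} \tag{8}$$
Write $\operatorname{osc}_I\mathcal R=\sup_{s,t\in I}|\mathcal R_t-\mathcal R_s|$.

**Lemma 8.** *There is $c_1>0$ such that $\mathbb E\operatorname{osc}_I\mathcal R\le C\Lambda r^{2c_1}$ on every window $I$ of scale $r$.*

*Proof.* Compare (8) with (4) and Lemma 1, noting that $\lambda=\gamma-n\varsigma^2/2$. The error terms from Lemma 1 are $O(r^{1/2}(1+|\mathbf z|)^3)$. The martingale part of $\mathcal R^v$ has integrand $O(r)$. The terms $|z_j|^2-1$ and $g_j(|z_j|^2-1)$ are covered by Lemma 2(3). The remaining terms are
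$$g_k\,z_k\cdot z_j\quad(k\ne j),\qquad g_k\big(z_j\cdot\mathcal A(z_k)z_j+u_j\cdot\mathcal A(z_k)u_j\big)\quad(\text{all }j,k).$$
Each is a finite sum of terms covered by Lemma 7. ∎

## Appendix C. Collapse of the Swarm

Call a state *small* if $R\le\varepsilon_0$ and $|v|\le\log(1/R)$, where $\varepsilon_0$ is a sufficiently small constant. Put $\mathsf O_t=\int_0^te^{-\gamma(t-s)}\varsigma\,d\bar B_s$. This Ornstein–Uhlenbeck process satisfies $\mathbb E\sup_{[m,m+1]}|\mathsf O|^5\le C$ for all $m\ge0$.

As long as $R\le1$ and $|\mathcal R|\le1$, equation (8) gives
$$|v_t|\le e^{-\gamma t}|v_0|+C+|\mathsf O_t|,\qquad [M_j]_t\le C(t+1), \tag{9}$$
where $[M_j]$ is the quadratic variation. For constant $\sigma$, it also gives $[M_j]_t\ge c\sigma^2(t-1)$.

**Lemma 9.** *Let $\bar\sigma<\sigma_c$ and $\lambda_0=\gamma(1-\bar\sigma^2/\sigma_c^2)$. Start from a small state of size $\varepsilon$, and put $r(t)=\varepsilon^{1/2}e^{-\lambda_0t/2}$. Let*
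$$\tau=\zeta\wedge\inf\{t:\ R_t\ge r(t)\text{ or }|v_t|\ge r(t)^{-1/3}\}.$$
*With probability at least $1-C\sigma(0)^{-2}\varepsilon^c$, we have $\tau=\infty$ and $\operatorname{osc}_{[m,m+1]}\mathcal R\le r(m)^{c_1}$ for all integers $m\ge0$.*

*Proof.* The interval $I_m=[m,m+1]\cap[0,\tau)$ is a window of scale $r(m)$, with $\Lambda\le C\sigma(0)^{-2}(2+m)^2$. By Lemma 8 and Markov's inequality, $\operatorname{osc}_{I_m}\mathcal R\le r(m)^{c_1}$ for all $m$, outside an event of probability $C\sigma(0)^{-2}\varepsilon^{c_1/2}$. In that case $|\mathcal R|\le1$ before $\tau$, so (9) applies.

For any $a>0$, the exponential martingale inequality gives
$$M_j(t)\le a[M_j]_t+\tfrac14\log(1/\varepsilon)\qquad\text{for all }j\text{ and }t<\zeta,$$
outside an event of probability $D\varepsilon^{a/2}$. Choose $a$ so small that (9) gives $a[M_j]_t\le\lambda_0(t+1)/2$. By (8), $R_t\le C\varepsilon^{3/4}e^{-\lambda_0t/2}\le\frac12r(t)$ before $\tau$.

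Outside a further event of probability $C\varepsilon^c$, we have $|\mathsf O_t|\le\frac14r(t)^{-1/3}$ for all $t$. Then (9) gives $|v_t|\le\frac12r(t)^{-1/3}$ before $\tau$. Neither threshold is reached, so $\tau=\zeta$. Lemma 3 now gives $\zeta=\infty$. ∎

**Lemma 10.** *Let $\bar\sigma<\sigma_c$. From every initial state, $\mathbb P(\mathcal C)>0$. Almost surely on $\mathcal C$, both $R_t$ and $\operatorname{osc}_{[t,t+1]}\mathcal R$ decay exponentially.*

*Proof.* Let $\mathcal C'$ be the event that $\zeta=\infty$ and both quantities decay exponentially. Assumption 1(3) gives $\mathcal C'\subset\mathcal C$.

Let $T_k$ be the first time $t\ge k$ at which the state is small and $C\sigma(t)^{-2}R_t^c\le\frac12$, with the constants of Lemma 9. Assumption 1 is invariant under time shifts. The strong Markov property therefore gives $\mathbb P(\mathcal C'\mid\mathcal F_{T_k})\ge\frac12$ on $\{T_k<\infty\}$.

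On $\mathcal C$, Lemma 4 provides arbitrarily late times along which $|v|$ and $R/\rho$ are bounded. So every $T_k$ is finite there. By Lévy's zero-one law, $\mathbb P(\mathcal C'\mid\mathcal F_{T_k})\to\mathbf 1_{\mathcal C'}$. Hence $\mathcal C=\mathcal C'$ almost surely.

It remains to show that $\mathbb P(T_1<\infty)>0$. The states that qualify at time $1$ contain a nonempty open set. The excluded positions form finitely many subspaces of codimension $n\ge3$. So a smooth path of positions avoiding them joins the initial state to that open set, with the required velocities at both ends. The noise acts on every momentum, and the drift is bounded near the path. By Girsanov's theorem, the solution stays in any given tube around this path and its velocity with positive probability. ∎

*Proof of Theorem 1.*

**Case $\sigma<\sigma_c$.** Positivity is part of Lemma 10. On $\mathcal C$, the remainder converges and $[M_j]_t=O(t)$. Hence (8) gives $E_j(t)=-\lambda t+o(t)$ and $\int_t^{t+1}|z_j|^2\to1$. The upper bound on the rate follows from $\rho\le C\max_je^{E_j}$. Every late unit interval contains a time with $|z_1|^2\le2$, and at that time $\rho\ge|y_1|\ge e^{E_1-1}$. This gives the lower bound.

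**Case $\sigma\ge\sigma_c$.** Now $\lambda\le0$. Start from a small state of size $\varepsilon=e^{-L}$, and put $r=\varepsilon^{1/2}$. Let $\tau$ be the minimum of $\zeta$ and the first time that $R\ge r$ or $|v|\ge r^{-1/2}$. Write $M_j=b_j([M_j])$ with Brownian motions $b_j$.

Outside an event of probability $C/L$, the following hold for all $j$, with the constants from the two bounds on $[M_j]$:

- $|\mathcal R|\le1$ before $\tau\wedge L^4$, by Lemma 8;
- $|\mathsf O|\le L/4$ on $[0,L^4]$, by the fifth moment bound;
- $|b_j|\le L/4$ on $[0,C(\sqrt L+1)]$, and $b_j$ reaches $L$ before time $c\sigma^2(L^4-1)$, by the reflection principle.

Suppose they hold. By (9) and Lemma 3, the time $\tau$ can occur by $L^4$ only through $R$ reaching $r$. Up to time $\tau\wedge\sqrt L$, every $E_j$ is at most $-3L/4+C\sqrt L$. Hence $\tau>\sqrt L$.

The coordinate with the largest initial energy satisfies $E_j(t)\ge-L-C+M_j(t)$. Hence $\tau\le L^4$. At time $\tau$, the size is $\varepsilon^{1/2}$, and (9) gives $|v_\tau|\le L/2$. The same coordinate has $|z_j|^2\le2$ at some time in $[0,1]$, and then $\rho\ge e^{-5L/4-C}\ge\varepsilon^2$.

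Repeat this step until the size exceeds $\varepsilon_0$. Since $L$ halves each time, the total failure probability is at most $2C/\log(1/\varepsilon_0)\le\frac12$. The last step starts from a size greater than $\varepsilon_0^2$. Thus, from every small state, the diameter later reaches at least $\varepsilon_0^4$ with probability at least $\frac12$.

On $\mathcal C$, small states occur at arbitrarily late times, by Lemma 4. Lévy's zero-one law now shows that $\mathcal C\cap\{\rho_t<\varepsilon_0^4\text{ for all }t\ge m\}$ is null for every integer $m$. These events cover $\mathcal C$, so $\mathbb P(\mathcal C)=0$. ∎

## Appendix D. Langevin Limit and Global Convergence

We remove the remainder in (8) by a small change of variables and a change of measure.

*Proof of Theorem 2.*

**Step 1 (Change of variables).** Let $(\mathsf a,\mathsf b)$ start from zero and solve
$$d\mathsf a=\mathsf b\,dt+d\mathcal R^x,\qquad d\mathsf b=-(\mathsf a+\gamma\mathsf b)\,dt+d\mathcal R^v .$$
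The homogeneous system is exponentially stable. Variation of constants and integration by parts on unit intervals give, on $\{\zeta=\infty\}$,
$$|\mathsf a_t|\le C\sum_{0\le m\le t}e^{-c(t-m)}\operatorname{osc}_{[m,m+1]}\mathcal R. \tag{10}$$
Put $X=x-\mathsf a$ and $P=v-\mathsf b$. By (8),
$$dX=P\,dt,\qquad dP=\big(-\beta\nabla\mathcal J(X)-\gamma P+U\big)dt+\varsigma\,d\bar B, \tag{11}$$
where $U=\mathsf a+\beta(\nabla\mathcal J(X)-\nabla\mathcal J(x))$. The process $U$ is adapted, and
$$|U|\le C|\mathsf a|,\qquad \max_i|\Theta^i-X|\le\rho+|\mathsf a| .$$

**Step 2 (Change of measure).** For $k>0$, let $U^k$ equal $U$ until $\zeta$ or until $\int_0^t|U|^2/\varsigma^2$ reaches $k$, and let it vanish afterwards. Let $(X^k,P^k)$ be the global solution of (11) with $U^k$ in place of $U$.

Since $\int_0^\infty|U^k|^2/\varsigma^2\le k$, Girsanov's theorem applies on the whole time axis. The law of $(X^k,P^k)$ is therefore absolutely continuous with respect to $\mathbb L$, with relative entropy at most $k/2$. On the event $\{\zeta=\infty,\ \int_0^\infty|U|^2/\varsigma^2<k\}$, this process equals $(X,P)$.

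**Step 3 (Conclusion).** By Lemma 10 and (10), $\rho+|\mathsf a|$ decays exponentially on $\mathcal C$. Since $1/\varsigma$ grows at most linearly, $\int_0^\infty|U|^2/\varsigma^2<\infty$ there. Taking the union over integers $k$ proves (a).

For (b), we may assume $\varepsilon\le\varepsilon_0$ after enlarging $C$, so the initial state is small. On the event of Lemma 9, inequality (10) gives
$$\rho_t+|\mathsf a_t|\le C\varepsilon^ce^{-ct},\qquad \int_0^\infty|U|^2/\varsigma^2<k:=C\sigma(0)^{-2}\varepsilon^{2c}.$$
By Pinsker's inequality, the law of $(X^k,P^k)$ is within $\sqrt k/2$ of $\mathbb L$ in total variation. A maximal coupling, on an extension of the probability space, proves (b). ∎

*Proof of Theorem 3.* By Theorem 2(a), the law of $(X,P)$ given $\mathcal E$ has a density $\Phi$ with respect to $\mathbb L$, and $|\Theta^i_t-X_t|\to0$ on $\mathcal E$.

**(a)** Equation (2) has the invariant probability measure
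$$\pi(d\theta,d\omega)\propto\exp\Big(-\frac{2\gamma N}{\sigma^2}\big(\beta\mathcal J(\theta)+\tfrac12|\omega|^2\big)\Big)\,d\theta\,d\omega .$$
Since $\nabla\mathcal J$ is bounded, Girsanov's theorem makes its transition probabilities equivalent to nondegenerate Gaussian laws. Doob's theorem [21, Theorem 4.2.1] states that a stochastically continuous Markov semigroup with mutually equivalent transition probabilities converges setwise to its invariant probability measure, from every starting point.

Let $\psi$ be bounded and Lipschitz on $\mathbb R^D$, and let $\Phi'$ be a bounded function of the path up to a finite time. The Markov property then gives
$$\mathbb E_{\mathbb L}[\Phi'\psi(X_t)]\to\mathbb E_{\mathbb L}[\Phi']\int\psi\,d\pi .$$
Such functions $\Phi'$ are dense in $L^1(\mathbb L)$, so the limit also holds for $\Phi$. This proves (a).

**(b)** Equation (2) is the kinetic annealing process with potential $\beta(\mathcal J-\min\mathcal J)$, friction $\gamma$, and inverse temperature $\log(t_0+t)/(\beta a)$. The critical height of this potential is $\beta a^*$. Under our hypotheses and $a>a^*$, Theorem 1 of [19] gives $\mathbb L(\mathcal J(X_t)\ge\min\mathcal J+\eta)\to0$ for every $\eta>0$. The same holds under the measure $\Phi\,\mathbb L$, because $\Phi$ is integrable. Since $\mathcal J$ is Lipschitz, (b) follows.

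**(c)** An $a$-trap satisfies Assumption 2 of [19]. Corollary 3 of that paper gives, for every initial condition,
$$p_0=\mathbb L\big(\mathcal J(X_t)\ge\mathcal J(\hat\theta)\text{ for all }t\ge1\big)>0 .$$
For a swarm at rest with a given mean, $\mathbb L$ does not depend on the diameter. Choose the diameter so small that the coupling in Theorem 2(b) fails with probability less than $p_0$. ∎
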